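# SHARP COLLAPSE THRESHOLDS FOR THE PROJECTION STEP OF GAUSSIAN MIXTURE MODEL-BASED RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian mixture model-based random search (GMRS) projects a sampling distribution onto mixtures of spherical Gaussians with variances bounded below, and prunes components of weight less than $\varepsilon_0$. We study how much such mixtures can improve on one Gaussian in high dimension $d$. We first consider targets with i.i.d., bounded, strictly sub-Gaussian coordinates of kurtosis $\kappa<3$, which may have exponentially many modes. For $\varepsilon_0=\omega/d$ and large $d$, we prove that the global Kullback-Leibler projection is exactly one Gaussian if $\omega>3/\kappa$, and is not if $\omega<3/\kappa$. We then show that, without pruning, the best $K$ components reduce the divergence by $(1-\kappa/3+o(1))(\ln K)^2/d$ when $\ln d\ll\ln K\ll d$. Finally, for symmetric targets concentrated near the vertices of a cube and moderate regularization, we find the exponential rate at which $\varepsilon_0$ must vanish for the EM iteration of GMRS, with exact expectations, to have a nontrivial fixed point.

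## 1 INTRODUCTION

Model-based random search solves continuous optimization-via-simulation (COvS) problems by drawing solutions from a distribution that reflects the response surface. Model reference adaptive search (MRAS; Hu et al. 2007) projects a reference distribution onto an exponential family, usually the Gaussians. Gaussian process-based search (GPS; Sun et al. 2014) samples in proportion to a probability of improvement. Sun et al. (2018) combined these ideas in Gaussian mixture model-based random search (GMRS). It projects the GPS distribution onto Gaussian mixture models (GMMs) in Kullback-Leibler (KL) divergence, using a Monte Carlo expectation-maximization (MCEM) algorithm. See Bardenet and Kégl (2010) for a related use of mixtures, and Wang et al. (2025) for later convergence theory of Gaussian process-based search.

The case for GMRS is that a mixture should fit a multimodal distribution better than one Gaussian does. Sun et al. (2018) illustrated this with a lattice of peaks, tested the algorithm on separable objectives, and left the projection of MRAS-type reference distributions for future work. Their construction makes three choices: covariances are spherical, components of weight below $\varepsilon_0$ are pruned, and $\sigma_0^2\mathbf I$ is added to every covariance. In this paper we find how much of the advantage survives these choices.

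- **With pruning, the advantage can be exactly zero.** Suppose the target has i.i.d., bounded, strictly sub-Gaussian coordinates of kurtosis $\kappa<3$. As $d\to\infty$, there is a sharp threshold at $\varepsilon_0=3/(\kappa d)$, above which the unique global projection is one Gaussian (Theorem 1).
- **Without pruning, it grows very slowly.** For the same targets the divergence is of order $d$, and reducing it by a constant takes $\exp(\Theta(\sqrt d))$ components. We obtain the exact leading term (Theorem 2).
- **Regularization makes the threshold exponential.** For symmetric targets concentrated near the vertices of a cube and $\sigma_0^2\le0.3$, the exact MCEM iteration has no nontrivial fixed point unless $\varepsilon_0$ is exponentially small in $d$. Our exponent is sharp in the limit of narrow modes (Theorem 3).

The closest earlier work concerns symmetry breaking in mixtures. For a fixed common variance, Rose et al. (1990) showed that coincident components become unstable when this variance falls below the top eigenvalue of the data covariance. Akaho and Kappen (2000) analyzed the first split, Fukumizu et al. (2002) gave local conditions for splitting a component, and Serov et al. (2026) obtained a local collapse threshold for any number of components under a misspecified variance. In Theorem 1 the variances are fitted and may differ, the number of components grows with $d$, and optimality is global. The usual certificate of global optimality, the gradient criterion of Lindsay (1983), fails here (Remark 1). Li and Barron (1999) and Ma et al. (2024) studied how fast the approximation error decays as components are added. Our question is when it starts to decrease at all.

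The results concern the projection of a given target with exact expectations. They do not bound the running time of a whole GMRS run, and they do not conflict with its global convergence.

In §2 we state the projection problem and give examples. In §3 we prove the three theorems. We evaluate their constants in §4 and conclude in §5.

## 2 THE PROJECTION PROBLEM FOR SEPARABLE COVS PROBLEMS

Consider maximizing $h(x)=\mathrm E[H(x,\xi)]$ over a cube $\Theta\subset\Re^d$, and let $f$ be the density to be projected. We translate and rescale so that its coordinates have mean 0 and variance 1. The best single Gaussian is then $\phi=\mathcal N(\cdot|0,\mathbf I)$. Fix $\sigma_0\in(0,1)$ in these units, and let $\mathcal G$ be the set of finite mixtures

$$g(x)=\sum_{j=1}^K\pi_j\,\mathcal N(x|\nu_j,u_j\mathbf I),\qquad \pi_j>0,\quad u_j\ge\sigma_0^2 .$$

Let $\mathcal G(\varepsilon_0)$ be the subset in which every $\pi_j\ge\varepsilon_0$. It contains every mixture that passes the pruning and regularization of MCEM. Minimizing the KL divergence $D(f\|g)$ is the same as maximizing the *gain*

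$$G_f(g)=D(f\|\phi)-D(f\|g)=\mathrm E_f\ln\frac{g(X)}{\phi(X)} .$$

Theorems 1 and 2 use the following assumption.

**Assumption 1** $f(x)=\prod_{i=1}^dp(x_i)$, where $p$ is a bounded density on $[-M,M]$ that does not depend on $d$. A variable $Z\sim p$ has mean 0, variance 1 and $\kappa=\mathrm EZ^4<3$, and $\mathrm Ee^{aZ}<e^{a^2/2}$ for all $a\ne0$.

The last condition is what we call strict sub-Gaussianity. The assumption holds for lattices of equal symmetric peaks of any shape.

**Proposition 1** Divide an interval into $n\ge5$ equal cells. Suppose a bounded density on it is the same on every cell and symmetric about each cell's center. Then its standardized version satisfies the conditions on $p$ in Assumption 1.

*Proof.* For centered $Y$, let $\Xi_Y(t)=t^2\mathrm{Var}(Y)/2-\ln\mathrm Ee^{tY}$. This is additive over independent summands. Up to scale, $Z=U+W$, where $U$ is uniform on $\{1-n,3-n,\dots,n-1\}$ and $W\in[-1,1]$ is independent and symmetric. Euler's product gives

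$$\mathrm Ee^{tU}=\frac{\sinh nt}{n\sinh t}=\prod_{l\ge1,\ n\nmid l}(1+y_l),\qquad y_l=\frac{n^2t^2}{\pi^2l^2}.$$

Hence $\Xi_U=\sum_{n\nmid l}[y_l-\ln(1+y_l)]\ge y_1^2/(2+2y_1)\ge\frac23\min(t^2,t^4)$, since $y_1\ge2t^2$. Also,

$$-\Xi_W\le\min(\ln\cosh t,\ \cosh t-1-t^2/2)\le\tfrac12\min(t^2,t^4).$$

Thus $\Xi_{U+W}\ge\frac16\min(t^2,t^4)$, which gives strict sub-Gaussianity and a negative fourth cumulant. □

**Example 1** If all sample means are tied, the GPS probability of improvement is $1/2$ almost everywhere. The GPS distribution is then uniform on $\Theta$, and Assumption 1 holds with $\kappa=9/5$.

**Example 2** Let $h(x)=\sum_i\sin^6(0.05\pi x_i)$ on $[0,100]^d$. Up to scale, this is the first test function of Sun et al. (2018), in dimension $d$ and without its damping factor. The basic MRAS reference distributions, with no elite cutoff, are $f\propto e^{kh}$. For every fixed $k>0$, $f$ has $5^d$ modes and satisfies Assumption 1.

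**Example 3** Take $h$ and $f$ from Example 2. A metamodel with mean $h$ and constant variance $\sigma^2$, with current best value $\hat h=\mathrm E_fh$, gives the GPS density $\tilde f\propto\Phi((h-\hat h)/\sigma)$. The ratio $\tilde f/f$ is proportional to $\Phi(Y/\sigma)e^{-kY}$, a bounded, positive, continuous function of $Y=h-\hat h$. By the Berry-Esseen theorem, $Y$ falls in a sufficiently long fixed interval with $f$-probability at least of order $d^{-1/2}$. Hence $\tilde f\le C\sqrt d\,f$ for a constant $C$, and Theorem 2(a) below applies.

## 3 LIMITS OF THE GMM PROJECTION

### 3.1 Preliminary Bounds

For a distribution $Q$ on $\Re^d$, define

$$\mu=\mathrm E_QX,\qquad\rho=|\mu|^2/d,\qquad\tau=\mathrm E_Q|X|^2/d-1,\qquad s=1+\tau-\rho .$$

Thus $s$ is its average coordinate variance. We repeatedly use the Donsker-Varadhan inequality $D(Q\|P)\ge\mathrm E_QY-\ln\mathrm E_Pe^Y$ for bounded $Y$. Under Assumption 1, this inequality and Hoeffding's lemma give

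$$\rho\le2D(Q\|f)/d,\qquad\tau^2\le M^4D(Q\|f)/d. \tag{1}$$

Moreover, $\rho$, $|\tau|$ and $s$ are at most $M^2$ when $Q\ll f$.

Given $g\in\mathcal G$, draw $X\sim f$, and then draw a label $J$ with the E-step probabilities $\gamma_j(X)=\pi_j\mathcal N(X|\nu_j,u_j\mathbf I)/g(X)$. Let $q_j=P\{J=j\}$. Let $Q_j$ be the law of $X$ given $J=j$, with statistics $\mu_j,\rho_j,\tau_j,s_j$. Since $dQ_j/df=\gamma_j/q_j$,

$$D_j:=D(Q_j\|f)\le\ln(1/q_j). \tag{2}$$

Put $\chi(s)=\max_{u\ge\sigma_0^2}(s-s/u-\ln u)$. This function is continuous on $[0,\infty)$ and equals $(s-1)^2/2+O(|s-1|^3)$ near 1. The first lemma is the free-energy form of EM (Neal and Hinton 1998).

**Lemma 1** For any compactly supported density $f$ and any $g\in\mathcal G$,

$$G_f(g)+D(q\|\pi)\le\mathrm E\left[\tfrac d2\rho_J+\tfrac d2\chi(s_J)-D_J\right].$$

Equality requires $\nu_j=\mu_j$ and $u_j=\max(s_j,\sigma_0^2)$ for all $j$.

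*Proof.* Take expectations in $\ln g(X)=\ln\pi_J+\ln\mathcal N(X|\nu_J,u_J\mathbf I)-\ln\gamma_J(X)$. We have $\mathrm E_{Q_j}\ln\gamma_j=D_j+\ln q_j$ and

$$\mathrm E_{Q_j}\ln\frac{\mathcal N(X|\nu_j,u_j\mathbf I)}{\phi(X)}=\frac d2\Big(\rho_j+s_j-\frac{s_j}{u_j}-\ln u_j\Big)-\frac{|\nu_j-\mu_j|^2}{2u_j}.$$

Maximize over $\nu_j$ and $u_j$. □

By (1), $D_J$ cancels the term $d\rho_J/2$, so the sign of the gain is decided at the next order. The second lemma supplies that order. Write

$$v=\kappa-1\in[0,2),\qquad\lambda=(2-v)/24,\qquad\text{so that}\quad\lambda+v/8=\kappa/12 .$$

**Lemma 2** Suppose Assumption 1 holds, and let $0<\delta<\lambda$. There is $\delta'\in(0,\delta)$ with the following property. If $Q\ll p$ has mean $y$ and second moment $1+t$, then for all $|b|\le\delta'$ and $0\le c\le\delta'$,

$$D(Q\|p)\ge\frac{y^2}2+(\lambda-\delta)(2cy^2-c^2)+bt-\frac v2(by^2+b^2)-\delta b^2 .$$

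*Proof.* Let $\Xi=\Xi_Z$. Since $\Xi\ge0$, we have $\mathrm EZ^3=0$ and $\Xi(a)=\lambda a^4+O(|a|^5)$. Since $\Xi$ vanishes only at 0, $\Xi(a)/a^4$ is bounded below by a positive constant for $0<|a|\le M$.

Let $\Lambda(a,b)=\ln\mathrm Ee^{aZ+b(Z^2-1)}$. For $|a|\le M$ and $|b|\le1$, we have $\partial_b\Lambda(a,0)=va^2/2+O(|a|^3)$ and $\partial_b^2\Lambda(a,b)=v+O(|a|+|b|)$. Therefore

$$\Lambda(a,b)=\frac{a^2}2-\Xi(a)+\frac v2(ba^2+b^2)+O(|a|^3|b|+|a|b^2+|b|^3).$$

By Young's inequality, the remainder is at most $\delta\Xi(a)+C_\delta|b|^{8/3}$. For small $\delta'$, this is at most $\delta\Xi(a)+\delta b^2$.

Next, $(1-\delta)\Xi(a)\ge(\lambda-\delta)a^4\ge(\lambda-\delta)(2ca^2-c^2)$ on a neighborhood of 0. On the rest of $[-M,M]$, $\Xi$ is bounded away from 0, so the first expression still exceeds the last when $\delta'$ is small. Now use $D(Q\|p)\ge ay+bt-\Lambda(a,b)$ with $a=y$. □

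Our constructions use equally weighted mixtures $g=K^{-1}\sum_j\mathcal N(\cdot|uz_j,u\mathbf I)$ in which all $z_j$ have the same norm. Since $\mathrm E_f|X|^2=d$, their gain is

$$G_f(g)=-\frac d2\Big(\ln u+\frac1u-1\Big)-\frac u2|z_1|^2+\mathrm E_f\ln\frac1K\sum_je^{\langle z_j,X\rangle}. \tag{3}$$

### 3.2 Projection with Pruning

The following theorem is our main result.

**Theorem 1** Suppose Assumption 1 holds, and fix $\omega>0$.

(a) If $\omega>3/\kappa$, then for all large $d$, $D(f\|g)>D(f\|\phi)$ for every $g\in\mathcal G(\omega/d)$ other than $\phi$.

(b) If $\omega<3/\kappa$, then for all large $d$, $D(f\|g)<D(f\|\phi)$ for some $g\in\mathcal G(\omega/d)$.

The threshold comes from two competing terms. Spreading the means lets the variances shrink, which gains at most about $d\,\mathrm E\rho_J^2/4$. But a few means cannot be spread isotropically, and this costs at least about $(\kappa/12)d^2\sum_jq_j^2\rho_j^2$.

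*Proof of (a).* Fix $\omega'\in(3/\kappa,\omega)$, and then $\delta\in(0,\lambda)$ so small that

$$\iota:=(\kappa/12-2\delta)\omega'-(1/4+3\delta)>0 .$$

Take $\delta'$ from Lemma 2. Let $g\in\mathcal G(\omega/d)$ satisfy $G_f(g)\ge0$. We show that $g=\phi$ for large $d$. All estimates below are uniform in $g$.

Call $j$ *light* if $q_j<\omega'/d$, and *tiny* if $q_j<d^{-3}$. Let $N\le d/\omega$ be the number of light labels. Then $J$ is tiny with probability at most $Nd^{-3}$. By (1) and (2), $\rho_j$, $\tau_j$ and $s_j-1$ are uniformly $o(1)$ over the labels that are not tiny.

*Step 1: the second moments of the means.* Define

$$y_i=\mathrm E[X_i|J,X_1,\dots,X_{i-1}],\qquad c_i=\mathrm Ey_i^2,\qquad T=\sum_i\mathrm E(y_i-\mu_{Ji})^2=\sum_ic_i-d\,\mathrm E\rho_J .$$

Let $B=\mathrm E[\mu_J\mu_J^\top]$. For $l<i$,

$$\mathrm E[(y_i-\mu_{Ji})X_l]=\mathrm E[X_iX_l]-B_{il}=-B_{il}.$$

The $X_l$ are orthonormal, so Bessel's inequality gives $T\ge\sum_{l<i}B_{il}^2$. Also $c_i\ge B_{ii}\ge0$. Hence

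$$2T+\sum_ic_i^2\ \ge\ \sum_{i,l}B_{il}^2=\sum_{j,j'}q_jq_{j'}\langle\mu_j,\mu_{j'}\rangle^2\ \ge\ d^2\sum_jq_j^2\rho_j^2. \tag{4}$$

*Step 2: a lower bound on $\mathrm ED_J$.* Let $\hat s_j=1$ for tiny $j$, and $\hat s_j=s_j$ otherwise. Put $\beta_j=(\hat s_j-\mathrm E\hat s_J)/2$ and $\hat c_i=\min(c_i,\delta')$. Then $\mathrm E\beta_J=0$, and $\max_j|\beta_j|\le\delta'/2$ for large $d$.

By the chain rule, $\mathrm ED_J=\sum_i\mathrm E\,D(P_i\|p)$, where $P_i$ is the law of $X_i$ given $J,X_1,\dots,X_{i-1}$. Apply Lemma 2 to $P_i$ with $b=\beta_J-\hat c_i/2$ and $c=\hat c_i$, and take expectations:

$$\mathrm E\,D(P_i\|p)\ge\frac{c_i}2+\Big(\lambda+\frac v8-\delta\Big)(2\hat c_ic_i-\hat c_i^2)-\frac\delta4\hat c_i^2+\mathrm E\Big[\beta_J(X_i^2-1)-\frac v2\beta_Jy_i^2-\Big(\frac v2+\delta\Big)\beta_J^2\Big].$$

Here $2\hat c_ic_i-\hat c_i^2\ge\hat c_i^2$. Since $\mathrm E[y_i|J]=\mu_{Ji}$, we also have $\sum_i\mathrm E[\beta_Jy_i^2]\le d\,\mathrm E[\beta_J\rho_J]+\delta T$. Summing over $i$ gives

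$$\mathrm ED_J\ge\frac d2\mathrm E\rho_J+\Big(\frac12-\delta\Big)T+\Big(\frac\kappa{12}-2\delta\Big)\sum_i\hat c_i^2+d\,\mathrm E\Big[\beta_J\tau_J-\frac v2\beta_J\rho_J-\Big(\frac v2+\delta\Big)\beta_J^2\Big]. \tag{5}$$

*Step 3: unequal variances.* Since $\mathrm E\tau_J=0$, the variable $\beta:=(s_J-\mathrm Es_J)/2$ equals $(\tau_J-\rho_J+\mathrm E\rho_J)/2$. We have $\mathrm E|\beta-\beta_J|=O(Nd^{-3})$, and all the variables are bounded. Replacing $\beta_J$ by $\beta$ therefore changes the right side of (5) by $O(Nd^{-2})$. Treating tiny labels in the same way,

$$\tfrac d2\mathrm E\chi(s_J)\le(\tfrac14+\delta)\,d\,\mathrm E(\tau_J-\rho_J)^2+O(Nd^{-2}).$$

Expanding the squares gives

$$\begin{aligned}\frac14\mathrm E(\tau_J-\rho_J)^2-\mathrm E\Big[\beta\tau_J-\frac v2\beta\rho_J-\frac v2\beta^2\Big]&=\frac14(\mathrm E\rho_J)^2+3\lambda\big(\mathrm{Var}\,\rho_J-\mathrm E\tau_J^2\big)\\&\le\frac14\mathrm E\rho_J^2-3\lambda\,\mathrm E\tau_J^2 ,\end{aligned}$$

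because $3\lambda\le1/4$. The remaining terms satisfy $\delta\mathrm E[(\tau_J-\rho_J)^2+\beta^2]\le3\delta\,\mathrm E[\tau_J^2+\rho_J^2]$. Insert these bounds into Lemma 1, and use $1/2-\delta\ge2(\kappa/12-2\delta)$:

$$G_f(g)+D(q\|\pi)+3(\lambda-\delta)d\,\mathrm E\tau_J^2+\Big(\frac\kappa{12}-2\delta\Big)\Big(2T+\sum_i\hat c_i^2\Big)\le\Big(\frac14+3\delta\Big)d\,\mathrm E\rho_J^2+O(Nd^{-2}). \tag{6}$$

*Step 4: conclusion.* By (1) and (2), the right side of (6) is $O(d^{-1}\ln^2d)$. Every term on the left is nonnegative. For large $d$ it follows that $\hat c_i<\delta'$, and hence $\hat c_i=c_i$, for all $i$. We may therefore apply (4).

Each light label satisfies $dq_j\rho_j^2\le4q_j\ln^2(1/q_j)/d=O(d^{-2}\ln^2d)$. On the other hand,

$$D(q\|\pi)\ge\sum_j(\sqrt{\pi_j}-\sqrt{q_j})^2\ge N(\sqrt\omega-\sqrt{\omega'})^2/d.$$

Thus (6) yields

$$G_f(g)+3(\lambda-\delta)d\,\mathrm E\tau_J^2+\iota d\sum_{j\text{ not light}}q_j\rho_j^2+N\Big[\frac{(\sqrt\omega-\sqrt{\omega'})^2}d-O\Big(\frac{\ln^2d}{d^2}\Big)\Big]\le0 .$$

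For large $d$ the bracket is positive, so all four terms vanish. Hence $N=0$, and $\rho_j=\tau_j=0$ for every $j$. In Lemma 1 the right side is now nonpositive and the left side is nonnegative. So equality holds there, and every component is $\mathcal N(\cdot|0,\mathbf I)$.

*Proof of (b).* We have $\kappa/3<\min(1,1/\omega)$. By the prime number theorem for arithmetic progressions, for large $d$ there is a prime $n\equiv3\pmod4$ with $\kappa d/3<n\le d$ and $K:=n+1\le d/\omega$. For such $n$, a Hadamard matrix of order $K$ exists (Paley 1933). Normalize its first column to ones and delete that column. The rows $w_j\in\{\pm1\}^n$ then satisfy $\sum_jw_j=0$ and $K^{-1}\sum_jw_jw_j^\top=\mathbf I_n$. Pad them with zeros, and take $z_j=aw_j$ and $u=1-na^2/d$ in (3).

For fixed $X$ and uniformly distributed $j$, the variable $\langle w_j,X\rangle$ has mean 0 and variance $\sum_{i\le n}X_i^2$. Averaged over $X$, its third cumulant is 0 because $\mathrm EZ^3=0$, and its fourth cumulant is

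$$[3n^2+(\kappa-3)n]-3[n^2+(\kappa-1)n]=-2\kappa n.$$

As $a\downarrow0$ with $d$ fixed, the last term of (3) is therefore $na^2/2-\kappa na^4/12+O(a^5)$. Hence

$$G_f(g)=\frac{na^4}4\Big(\frac nd-\frac\kappa3\Big)+O(a^5).$$

For small $a$ this is positive, and $u\ge\sigma_0^2$. □

**Remark 1** Part (a) needs pruning, spherical covariances and sub-Gaussianity. Following Lindsay (1983), adding a component $\mathcal N$ to $\phi$ with small weight gives a positive gain whenever $\mathrm E_f[\mathcal N/\phi]>1$.

- For $u\in[\sigma_0^2,1)$, the function $\nu\mapsto\mathrm E_f[\mathcal N(X|\nu,u\mathbf I)/\phi(X)]$ has average 1 under $\nu\sim\mathcal N(0,(1-u)\mathbf I)$ and vanishes at infinity. It thus exceeds 1 somewhere, so without pruning $\phi$ is never optimal.
- Use the one-dimensional version of this mixture independently in $n\le d$ coordinates. The result has $2^n$ components with diagonal covariances, its weights do not depend on $d$, and its gain is proportional to $n$.
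- If $\mathrm Ee^{aZ}>e^{a^2/2}$ for some $a$, as happens whenever $\mathrm EZ^3\neq0$, the component $\mathcal N(\cdot|a,1)$ achieves the same with spherical covariances.

### 3.3 Projection without Pruning

We next measure the gain when arbitrarily small weights are allowed. The construction uses a version of the soft-covering lemma of Wyner (1975), proved with random affine codes as in Gallager (1968). Regard $\{\pm1\}^d$ as a group under the coordinatewise product $\circ$. Let $\psi(x)=x\tanh x-\ln\cosh x$, which increases with $|x|$ and is at most $x^2/2$.

**Lemma 3** Let $X$ be a random vector in $[-M,M]^d$, let $a,\ell>0$, and let $n\ge0$ be an integer. Some coset $\mathcal C$ of a subgroup of $\{\pm1\}^d$ has $|\mathcal C|\le2^n$ and

$$\mathrm E\ln\frac1{|\mathcal C|}\sum_{w\in\mathcal C}e^{a\langle w,X\rangle}\ge\sum_i\mathrm E\ln\cosh(aX_i)-(1+2aMd)\,\epsilon,$$

where $\epsilon=P\{\sum_i\psi(aX_i)>n\ln2-2\ell\}+e^{-\ell^2/(2a^2M^2d)}+e^{-\ell/2}$.

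*Proof.* Draw $w^0,\dots,w^n$ independently and uniformly. The $2^n$ products of $w^0$ with subsets of the other vectors are uniform and pairwise independent, and they cover a coset evenly. Fix $x$, and let $\bar W$ be the average over these words of

$$W(w)=\prod_i\frac{e^{aw_ix_i}}{\cosh(ax_i)}.$$

Since $\bar W\ge e^{-2aMd}$ and $t\le(1+t)(1-e^{-t})$ for $t\ge0$, we have $-\ln\bar W\le(1+2aMd)(1-\bar W)_+$.

Suppose $\sum_i\psi(ax_i)\le n\ln2-2\ell$. Under the product measure $2^{-d}W$, the mean of $\ln W$ is $\sum_i\psi(ax_i)$. By Hoeffding's inequality under that measure, $W'=W1\{W\le2^ne^{-\ell}\}$ has uniform mean at least $1-e^{-\ell^2/(2a^2M^2d)}$. Its second moment is at most $2^ne^{-\ell}$, so its average over the words has variance at most $e^{-\ell}$. Thus $\mathrm E(1-\bar W)_+$ is at most the sum of the last two terms of $\epsilon$.

For other $x$, use $(1-\bar W)_+\le1$. Average over $X$ and select the best code. □

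**Theorem 2** Suppose Assumption 1 holds, and let $d\to\infty$.

(a) Let $\tilde f\le e^\Delta f$ be a density, and suppose $L:=\Delta+\ln K+2=o(d)$. Uniformly over $g\in\mathcal G$ with at most $K$ components,

$$G_{\tilde f}(g)\le\Delta+(1-\kappa/3+o(1))L^2/d .$$

(b) If $\ln K/\ln d\to\infty$ and $\ln K=o(d)$, then the supremum of $G_f(g)$ over these mixtures is $(1-\kappa/3+o(1))(\ln K)^2/d$.

In particular, the best gain for $f$ tends to 0 whenever $\ln K=o(\sqrt d)$. For the GPS density of Example 3, it is then at most $\frac12\ln d+O(1)$.

*Proof.* (a) For $Q\ll f$, write $D=D(Q\|f)$ and $\Gamma(Q)=\frac d2\rho+\frac d2\chi(s)-D$. Fix $\delta\in(0,3\lambda/4)$. If $D/d$ is small enough, (1) lets us apply Lemma 2 to every marginal of $Q$, with $b=(\tau-\rho)/2$ and $c=\rho$. Since $D$ is at least the sum of the marginal divergences,

$$\begin{aligned}\Gamma(Q)/d&\le b^2-b\tau+\tfrac v2(b\rho+b^2)-\lambda\rho^2+4\delta(\rho^2+\tau^2)\\&=2\lambda\rho^2-3\lambda\tau^2+4\delta(\rho^2+\tau^2)\ \le\ (2\lambda+4\delta)\rho^2 .\end{aligned}$$

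In all cases $\Gamma(Q)\le Cd$ for a constant $C$. By (1), every $Q\ll f$ therefore satisfies

$$\Gamma(Q)\le(8\lambda+16\delta)D^2/d+C_\delta D^3/d^2. \tag{7}$$

Apply Lemma 1 to $\tilde f$. We have $D(Q_j\|f)\le\Delta+D(Q_j\|\tilde f)\le\Delta+\ln(1/q_j)$. The first inequality gives $G_{\tilde f}(g)\le\Delta+\mathrm E\Gamma(Q_J)$. Also, $P\{\ln(1/q_J)>\ln K+t\}\le e^{-t}$. By Minkowski's inequality, the second and third moments of $D(Q_J\|f)$ are thus at most $L^2$ and $L^3$. Insert these into (7), note that $8\lambda=1-\kappa/3$, and let $d\to\infty$ and then $\delta\downarrow0$.

(b) The upper bound is (a) with $\Delta=0$. For the lower bound, fix $\delta\in(0,1/4)$ and use Lemma 3 with

$$n=\lfloor\log_2K\rfloor,\qquad\ell=\delta\ln K,\qquad a^2=2(1-4\delta)(\ln K)/d.$$

For large $d$, the event in $\epsilon$ implies $|X|^2>(1+\delta)d$, which has exponentially small probability. The other two terms are at most a fixed negative power of $K$. Hence $(1+2aMd)\epsilon=o(1/d)$.

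In (3), take the vectors $aw$ for $w\in\mathcal C$, and $u=1-a^2$. Since $\ln\cosh x\ge x^2/2-x^4/12$,

$$G_f(g)\ge d\Big[\frac{3-\kappa}{12}a^4-O(a^6)\Big]-o(1/d)=\Big(1-\frac\kappa3+o(1)\Big)(1-4\delta)^2\frac{(\ln K)^2}d .$$

Let $\delta\downarrow0$. □

### 3.4 Fixed Points of the MCEM Algorithm

MCEM does not compute the projection exactly, because it adds $\sigma_0^2\mathbf I$ after every M step. With exact expectations, $g$ is a *fixed point* of its iteration if

$$\pi_j=q_j,\qquad\nu_j=\mu_j,\qquad u_j=s_j+\sigma_0^2\qquad\text{for all }j.$$

(Equation (8) of Sun et al. (2018) is printed without the factor $1/d$ that the spherical M step requires. We include this factor.) In this subsection we replace Assumption 1 by the following condition, which has a parameter $\eta\in(0,1)$ and does not require independence.

**Assumption 2** $f$ is invariant under sign changes of the coordinates, $\mathrm EX_i^2=1$, and $X_i^2\le M^2:=1+\eta$. Moreover, $\mathrm Ee^{b(|X|^2-d)}\le e^{\eta^2b^2d/2}$ for all real $b$.

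For example, let $h$ be continuous on $[-1,1]^d$, invariant under the symmetries of the cube, and maximized exactly at the vertices, with value $h^*$. The density proportional to $e^{kh}$ concentrates at the vertices as $k\to\infty$. So does the GPS density proportional to $\Phi((h-h^*)/\sigma)$ as $\sigma\to0$. For any $\eta$, both eventually satisfy Assumption 2 after rescaling, because uniformly bounded centered variables with vanishing variances have vanishing sub-Gaussian constants.

To state the threshold, define

$$\alpha(x)=\frac{\operatorname{artanh}\sqrt x}{\sqrt x}=\sum_{n\ge0}\frac{x^n}{2n+1},\qquad\zeta(x)=x-1+\frac1{\alpha(x)},\qquad\Psi(x)=\sum_{n\ge1}\frac{x^n}{2n(2n-1)} .$$

A random sign with mean $m$ has divergence $\Psi(m^2)=\psi(\operatorname{artanh}m)$ from a fair sign. On $[0,1/2]$ we have $\alpha'<1\le\alpha^2$, so $\zeta$ increases strictly from 0 to $\zeta(1/2)>0.3$.

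**Theorem 3** Let $0<\sigma_0^2\le0.3$. Let $\rho_*\in(0,1/2)$ solve $\zeta(\rho_*)=\sigma_0^2$, and put $r_*=\Psi(\rho_*)$.

(a) For each $r\in(0,r_*)$ there is $\eta>0$ such that, for every $d$ and every $f$ satisfying Assumption 2, the only fixed point in $\mathcal G(e^{-rd})$ is $\mathcal N(\cdot|0,(1+\sigma_0^2)\mathbf I)$.

(b) For each $r>r_*$ there is $\eta>0$ such that, for all large $d$ and every $f$ satisfying Assumption 2, some fixed point in $\mathcal G(e^{-rd})$ has at least two distinct means.

*Proof of (a).* Let $u_0=1+\sigma_0^2$ and $\rho_r=\Psi^{-1}(r)<\rho_*$. Choose $\eta$ so small that

$$\eta+\eta\sqrt{2r}+M^2\zeta(\rho_r)<\sigma_0^2.$$

Consider a fixed point in $\mathcal G(e^{-rd})$. By (2), $D_j\le rd$. Assumption 2 gives $D_j\ge d\tau_j^2/(2\eta^2)$, so $|\tau_j|\le\eta\sqrt{2r}$.

Write $X_i=R_iS_i$, where $R_i=|X_i|$ and the $S_i$ are independent fair signs, independent of $R$. Let $m_i=\mathrm E[S_i|J,R]$. Since $\mu_{Ji}=\mathrm E[R_im_i|J]$, we have $\mathrm E[m_i^2|J]\ge\mu_{Ji}^2/M^2$. Conditioning on $R$ and using that $\Psi$ is convex and increasing,

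$$D_j\ge\sum_i\mathrm E[\Psi(m_i^2)|J=j]\ge d\,\Psi(\rho_j/M^2).$$

Hence $\rho_j/M^2\le\rho_r$, and our choice of $\eta$ gives

$$u_j=u_0+\tau_j-\rho_j>M^2-\rho_j+M^2\zeta(\rho_j/M^2)=\frac{M^2}{\alpha(\rho_j/M^2)}. \tag{8}$$

Now condition on $J$, $R$ and all signs except $S_i$. The law of $S_i$ is proportional to $\exp(\mu_{Ji}R_iS_i/u_J)/g(X)$. Its mean is therefore

$$\bar m_i=\tanh(\mu_{Ji}R_i/u_J-\theta_i),$$

where $\theta_i$ depends on $R$ and the other signs, but not on $J$. Since $\mathrm E[S_i\theta_i]=0$,

$$\mathrm E[\mu_{Ji}^2/u_J]=\mathrm E[S_i(\mu_{Ji}R_i/u_J-\theta_i)]=\mathrm E[\bar m_i^2\,\alpha(\bar m_i^2)].$$

Again $\mathrm E[\bar m_i^2|J]\ge\mu_{Ji}^2/M^2$, and $x\alpha(x)$ is convex and increasing. Averaging over $i$ gives

$$\mathrm E[\rho_J/u_J]\ge\mathrm E\big[(\rho_J/M^2)\,\alpha(\rho_J/M^2)\big].$$

This contradicts (8) unless every $\rho_j=0$. So all means vanish, and $u_j=u_0+\tau_j>1$.

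It remains to exclude scale mixtures. Up to an additive constant, $\ln\gamma_j(x)=-|x|^2/(2u_j)-\ln g(x)$. Add $D(f\|Q_j)\ge0$ to $D_j$, and use $\sum_jq_jQ_j=f$ and $\mathrm E\tau_J=0$:

$$\frac{d\,\mathrm E\tau_J^2}{2\eta^2}\le\mathrm ED_J\le\sum_jq_j(\mathrm E_{Q_j}-\mathrm E_f)\ln\gamma_j=-\frac d2\mathrm E\frac{\tau_J}{u_J}=\frac d2\mathrm E\frac{\tau_J^2}{u_0u_J}\le\frac d2\mathrm E\tau_J^2 .$$

Since $\eta<1$, every $\tau_j=0$, and so every $u_j=u_0$.

*Proof of (b).* For a subgroup $\mathcal C\subset\{\pm1\}^d$ and $z\in\Re^d$, define

$$g=\frac1{|\mathcal C|}\sum_{w\in\mathcal C}\mathcal N(\cdot|u\,w\circ z,u\mathbf I),\qquad\Lambda_{\mathcal C}(z)=\mathrm E\ln\frac1{|\mathcal C|}\sum_{w\in\mathcal C}e^{\langle w\circ z,X\rangle}.$$

By symmetry, $q_w=1/|\mathcal C|$, $\tau_w=0$ and $\mu_w=w\circ\nabla\Lambda_{\mathcal C}(z)$. Put $A=|z|/\sqrt d$. Then $g$ is a fixed point if

$$uz=\nabla\Lambda_{\mathcal C}(z)\qquad\text{and}\qquad u=u_0-u^2A^2.$$

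Let $u(A)>0$ solve the second equation, and put $m(A)=Au(A)$. Then $A=m/(u_0-m^2)$, so $m$ increases from 0 to $\sqrt{u_0}>1$. The first equation says that $z$ is a critical point of

$$F(z)=\Lambda_{\mathcal C}(z)-d\int_0^Am(t)\,dt .$$

Apply Jensen's inequality first to the signs and then to the concave function $\ln\cosh\sqrt x$. This gives $\Lambda_{\mathcal C}(z)\le\sum_i\mathrm E\ln\cosh(z_iR_i)\le d\ln\cosh A$. Hence

$$F(z)\le d\,V(A),\qquad V(A):=\int_0^A(\tanh t-m(t))\,dt,$$

and $V(A)\to-\infty$ as $A\to\infty$. For $0<m(A)<1$, the derivative $V'(A)$ has the sign of $\zeta(m(A)^2)-\sigma_0^2$. Define $A_*$ by $m(A_*)^2=\rho_*$. Then $\tanh A_*=\sqrt{\rho_*}$, so $\psi(A_*)=r_*$, and $V$ increases strictly just to the right of $A_*$.

We can therefore choose $a>A_*$, and then $\eta>0$, such that

$$\psi(aM)<r\qquad\text{and}\qquad V(a)-2a\eta>V(A_*).$$

Apply Lemma 3 with $n=\lfloor rd/\ln2\rfloor$ and $\ell=d(r-\psi(aM))/3$. For large $d$ the event in $\epsilon$ is empty, and $\epsilon$ is exponentially small. By sign invariance we may replace the coset by its subgroup. Since $\mathrm E|R_i-1|\le\mathrm E|X_i^2-1|\le2\eta$ and $\ln\cosh$ is 1-Lipschitz,

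$$F(a,\dots,a)\ge d\,(V(a)-2a\eta)-o(1)>d\,V(A_*).$$

Thus $F$ attains its maximum over $\{|z|\ge A_*\sqrt d\}$ at an interior point. This critical point gives a fixed point with weights $1/|\mathcal C|\ge e^{-rd}$. Its means are nonzero and average to $\mathrm EX=0$, so they are not all equal. □

## 4 NUMERICAL ILLUSTRATION

In this section we evaluate the constants in the theorems. No simulation is involved.

For the uniform GPS distribution of Example 1, the best Gaussian has divergence $\frac d2\ln(\pi e/6)\approx0.176d$. By Theorem 1, an equally weighted mixture needs about $0.6d$ components to improve on it at all. By Theorem 2, any mixture in $\mathcal G$ needs $\ln K\approx1.58\sqrt d$ to improve on it by one nat. In Example 2, $\kappa\to1.7$ as $k\to\infty$, and the corresponding figures are $0.57d$ and $1.52\sqrt d$. These figures are asymptotic in $d$, and we have not estimated how large $d$ must be.

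Theorem 3(a) holds in every dimension. Take the values $\sigma_0^2=0.1$ and $\varepsilon_0=0.01$ of Sun et al. (2018), with $\sigma_0^2$ read in our standardized units. Then $\rho_*\approx0.1534$ and $r_*\approx0.0788$, so $\ln(1/\varepsilon_0)<r_*d$ for $d\ge59$. In these dimensions, for a symmetric target with $2^d$ sufficiently narrow modes at the vertices, the only fixed point that survives pruning is one Gaussian at the center of the cube.

## 5 CONCLUSIONS

We have established sharp limits on the projection step of GMRS. Under Assumption 1, the best pruned spherical mixture is exactly one Gaussian above the asymptotic threshold $\varepsilon_0=3/(\kappa d)$, and removing the pruning gives a vanishing gain until $\ln K$ is of order $\sqrt d$. Under Assumption 2, additive regularization excludes nontrivial fixed points down to exponentially small weights. Remark 1 shows that diagonal covariances escape the first two limits, so relaxing the spherical form is the natural modification. Convergence of the MCEM iteration to its fixed points, and the effect of a finite Monte Carlo sample, remain to be studied.
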